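\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}\newcommand{\bv}{{\bf v}}\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}\newcommand{\bA}{{\bf A}}\newcommand{\bD}{{\bf D}}
\newcommand{\bI}{{\bf I}}\newcommand{\bS}{{\bf\Sigma}}
\newcommand{\bT}{{\bf\Theta}}\newcommand{\bL}{{\bf\Lambda}}
\newcommand{\cG}{{\cal G}}\newcommand{\cV}{{\cal V}}\newcommand{\cC}{{\cal C}}
\newcommand{\cR}{{\cal R}}\newcommand{\cU}{{\cal U}}\newcommand{\cM}{{\cal M}}
\newcommand{\cZ}{{\cal Z}}\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Testing a Gaussian Graphical Model on an Arbitrary Graph with the Fewest Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

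\begin{abstract}
Distributed testing between two covariance matrices is studied for sensors that are grouped into overlapping clusters and follow a Gaussian graphical model (GGM) on an arbitrary graph. For decomposable graphs and strong signals, ordering is known to save about half of the transmissions at no cost in Bayes risk. Here the smallest number of transmissions is found over all protocols, including those that use feedback, timing and silence, in the limit of vanishing centralized error. When one covariance matrix is bounded by a multiple of the other, an eigenvalue condition is necessary and sufficient for attaining the Bayes risk with $r$ transmissions under the hypothesis with the smaller covariance. A log-determinant formula gives the best error exponent for every $r$. For the worst GGMs with vector observations on a given graph, with maximal cliques as clusters, the average number of transmissions needed for the Bayes risk is within one half of the least number of clusters that meet every chordless cycle. If only a vanishing error is required, the number is governed by treewidth. On a square lattice of $N$ scalar sensors the two numbers are of orders $N$ and $\sqrt N$.
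\end{abstract}

\begin{IEEEkeywords}
Converse bounds, covariance matrix testing, distributed detection, Gaussian graphical models, ordered transmission, treewidth.
\end{IEEEkeywords}

\section{Introduction}

Radio transmissions use much of the energy of a battery-powered sensor network, so distributed detectors are often designed to let sensors stay quiet. Censoring \cite{rago} suppresses uninformative reports at some cost in error probability. Ordered transmissions \cite{blum} avoid this cost by collecting the strongest reports first and stopping once the centralized decision is certain. With independent observations, one ordered transmission can already give a vanishing error in a large network \cite{braca}. Ordering has been extended to dependent observations for mean shifts in \cite{zhang}, for covariance testing by Chen, Blum, Sadler and Zhang \cite{source}, and for change detection in \cite{qcd}. These three papers assume a decomposable graph and show that one particular rule saves about half of the transmissions when the hypotheses are far apart. Necessary and sufficient conditions for such savings are left open in \cite{source}.

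Decomposability is a strong restriction on a Gaussian graphical model (GGM). A ring of four sensors violates it, and so does every square lattice. On such graphs the log-likelihood ratio is still a sum of clique terms, and the energy needed to collect all of them is studied in \cite{anand}. To our knowledge, it was not known how many can be left unsent. The difficulty in proving a converse is that silence is informative. A cluster head (CH) that never transmits still tells the fusion center (FC) that its data lie in some set, and that set can be arbitrary and can depend on all earlier messages. It is therefore not enough to study the distribution of the data that were sent.

We prove converses for all such protocols and match them with simple schemes. As in the limiting result of \cite{source}, the centralized error probability tends to zero. The first contribution concerns a given pair of covariance matrices, one bounded by a multiple of the other. We find the best error exponent for each number of transmissions, and a necessary and sufficient condition for attaining the Bayes risk with that number. The second contribution concerns the worst model on a given graph. To attain the Bayes risk, it is necessary and sufficient to hear from enough clusters to meet every chordless cycle. A version of this converse holds for scalar sensors at a signal strength that does not grow with the network. The third contribution is that a vanishing error can be much cheaper, with a cost governed by treewidth.

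Several ideas are taken from other areas. Certifying a global inequality by local silence is the principle of geometric monitoring \cite{sharfman}, and conditioning on vertices that break the cycles is standard in inference \cite{pearl,liu}. Cylinder intersections and their connection with Ramsey theory come from multiparty communication complexity \cite{cfl,bns}. Our main tool adapts that connection to Gaussian measures, uniformly in the covariance. That sparse positive semidefinite matrices need not split over the cliques of a nondecomposable graph is shown in \cite{agler}. The achievability part of our treewidth result is a Gaussian form of the localization in \cite{dp}. Its converse uses brambles, as \cite{abd} does for local consistency, and the triangular graphs of \cite{cdv}.

\subsection{Notation and Organization}

Vectors and matrices are bold, $|\bx|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. For a set $\cM$ of sensors, $\bx_\cM$ and $\bS_\cM$ are the corresponding subvector and principal submatrix. Following \cite{source}, $[(\bS_\cM)^{-1}]^\cV$ is $(\bS_\cM)^{-1}$ padded with zeros to full size. We often use the Schur complement identity
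\begin{equation}\label{schur}
\bu_\cM^T(\bS_\cM)^{-1}\bu_\cM=\min\{\bv^T\bS^{-1}\bv:\ \bv_\cM=\bu_\cM\}.
\end{equation}
In particular, $[(\bS_\cM)^{-1}]^\cV\preceq\bS^{-1}$.

Section \ref{model} defines the problem and the protocols. Section \ref{pair} treats a given pair of covariance matrices, and Section \ref{graph} treats a given graph. Section \ref{examples} works out examples and Section \ref{conclusion} concludes. The proofs are in the appendices.

\section{Covariance Matrix Testing in General Gaussian Graphical Models}\label{model}

\subsection{Graphs and Clusters}

The sensors are the vertices $\cV=\{1,\dots,N\}$ of an undirected graph $\cG$. Each observes a real vector, and $\bx\in\mathbb R^n$ stacks these vectors. The sensors are \emph{scalar} if $n=N$, as in \cite{source}. A clique is any set of pairwise adjacent vertices. The clusters $\cC_1,\dots,\cC_K$ are cliques that cover $\cV$, and CH $k$ knows $\bx_{\cC_k}$. Taking the maximal cliques gives the architecture of \cite{source}, and taking single sensors gives that of \cite{blum}.

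A symmetric matrix is \emph{$\cG$-sparse} if its blocks vanish for all pairs of distinct nonadjacent sensors. A graph is decomposable if it has no chordless cycle, a term that always refers to length at least four. If $\bS^{-1}$ is sparse for a decomposable graph, the clique--separator formula \cite{lauritzen} gives
\begin{equation}\label{chordal}
\bS^{-1}\preceq\sum_{\cM}[(\bS_\cM)^{-1}]^\cV,
\end{equation}
where $\cM$ runs over the at most $N$ maximal cliques of that graph.

\subsection{The Testing Problem}

Under $H_j$, $j=0,1$, the vector $\bx$ has law $P_j={\cal N}(0,\bS_j)$, density $p_j$ and concentration matrix $\bT_j=\bS_j^{-1}\succ0$. We speak of a \emph{GGM pair on $\cG$} if both $\bT_j$ are $\cG$-sparse. The priors $\pi_0,\pi_1>0$ are fixed. The centralized Bayes rule chooses $H_1$ when
\begin{equation}\label{llr}
T(\bx)=\ln\frac{p_1(\bx)}{p_0(\bx)}=J-\tfrac12\bx^T(\bT_1-\bT_0)\bx\ \ge\ \tau,
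\end{equation}
where $J=\frac12\ln\det(\bS_0\bT_1)$ and $\tau=\ln(\pi_0/\pi_1)$. Its error probability is $P_e^*$. We do not assume $\bS_0=\bI$, because whitening mixes data from different clusters.

A \emph{reliable sequence} is a sequence of pairs $(\bS_0,\bS_1)$ along which $P_e^*\to0$, with the network and the dimensions fixed. Limits are taken along the sequence, whose index is suppressed. Section \ref{pair} uses the following condition.

\begin{assumption}\label{nested}
$\bS_1\preceq c\,\bS_0$ for a fixed constant $c\ge1$.
\end{assumption}

Every test of a dependence structure against independence with equal variances satisfies this with $c=n$, since then $\bS_0=\bI$ and $\bS_1$ is a correlation matrix. After exchanging the labels, it also covers every Gaussian signal in independent additive Gaussian noise, and the large-eigenvalue limit of \cite{source}. In those cases our counts under $H_1$ refer to the state in which no signal is present.

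\subsection{Transmission Protocols}

A \emph{protocol} runs in rounds. All parties know the \emph{history}, which consists of a random seed independent of $\bx$, the ordered list of CHs that have transmitted, and the complete data of those CHs. In each round, every CH that has not yet transmitted sets a timer in $[0,\infty]$ as a Borel function of the history and its own data. The CH with the smallest finite timer transmits, with ties broken by index. If no timer is finite, the FC outputs a decision $\hat H$ that is a Borel function of the history.

The rule of \cite{source} is the special case in which each timer is inversely proportional to the magnitude of a local statistic and becomes infinite once the stopping condition holds. Shorter messages, repeated or simultaneous transmissions, private randomness and queries from the FC can all be simulated without extra transmissions, so our converses apply to them. Our achievability schemes do use the assumption that transmitted data are overheard or rebroadcast.

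Let $K_t$ be the number of transmissions and $P_e$ the error probability. A protocol is \emph{lossless} if $P_e=P_e^*$. When $\bS_0\ne\bS_1$, the set $\{T=\tau\}$ has Lebesgue measure zero. A lossless protocol then agrees with the Bayes rule for almost every seed and almost every $\bx$.

\section{Transmissions Needed for a Given Pair of Covariance Matrices}\label{pair}

For $\cR\subseteq\{1,\dots,K\}$, let $\cU_\cR=\bigcup_{k\in\cR}\cC_k$. After the CHs in $\cR$ have transmitted, CH $k$ knows the data on $\cM_{\cR,k}=\cU_\cR\cup\cC_k$. Both results of this section are expressed through the matrix
\begin{equation}\label{Lambda}
\bL_\cR=\sum_{k=1}^K\big[(\bS_{1,\cM_{\cR,k}})^{-1}\big]^\cV,
\end{equation}
which satisfies $0\prec\bL_\cR\preceq K\bT_1$. It measures the part of the concentration matrix that the CHs can check separately. No sparsity is needed in this section.

\subsection{The Best Error Exponent with $r$ Transmissions}

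For $r=0,\dots,K$, define
\begin{equation}\label{Phi}
\Phi_r=\max_{|\cR|\le r}\ \tfrac12\ln\det(\bI+\bS_0\bL_\cR).
\end{equation}

\begin{theorem}\label{tradeoff}
Let Assumption \ref{nested} hold.

(a) For each $\delta>0$ there is $\gamma>0$, depending only on $\delta,c,n,K$, such that every protocol with $P_1(K_t\le r,\ \hat H=H_1)\ge\delta$ has
\[
P_0(\hat H=H_1)\ge\gamma\, e^{-\Phi_r}.
\]

(b) Some protocol has $K_t\le r+1$ always, has $K_t\le r$ whenever $\hat H=H_1$, and has both error probabilities at most $C(1+\Phi_r)^{n/2}e^{-\Phi_r}$, where $C$ depends only on $n,K$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{apptrade}.
\end{IEEEproof}

Thus, among protocols for which $P_1(K_t\le r)$ stays away from zero, the best error probability is $\exp\{-(1+o(1))\Phi_r\}$ if $\Phi_r\to\infty$. It does not vanish if $\Phi_r$ is bounded. The case $r=K$ gives
\begin{equation}\label{central}
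\ln(1/P_e^*)=\Phi_K+O(\ln(2+\Phi_K)),\qquad
\Phi_K=\tfrac12\ln\det(\bI+K\bS_0\bT_1)=J+O(1),
\end{equation}
where the last step holds because the eigenvalues of $\bS_0\bT_1$ are at least $1/c$.

Assumption \ref{nested} cannot be dropped from (a). Take two single-sensor clusters with unit variances, whose correlation tends to $1$ under $H_1$ and to $-1$ under $H_0$. Then $\Phi_0$ is bounded. However, if each sensor stays silent on a positive reading, total silence has probability tending to $1/2$ under $H_1$ and to $0$ under $H_0$.

\subsection{A Necessary and Sufficient Condition for No Loss}

Let $\lambda_{\max}$ denote the largest eigenvalue, and define
\begin{equation}\label{Gamma}
\Gamma_r=\min_{|\cR|\le r}\ \lambda_{\max}\big(\bL_\cR^{-1}(\bT_1-\bT_0)\big).
\end{equation}

\begin{theorem}\label{iff}
Along a reliable sequence satisfying Assumption \ref{nested}, there are lossless protocols with $P_1(K_t\le r)\to1$ if and only if
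\[
\frac{\Gamma_r}{\ln(1/P_e^*)}\to0 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appiff}.
\end{IEEEproof}

With $r=\lfloor K/2\rfloor$, this is a necessary and sufficient condition for saving half of the transmissions under $H_1$. It addresses the question in \cite{source} for the best protocol, rather than for the particular ordering rule used there.

\section{Transmissions Needed for a Given Graph}\label{graph}

We now fix the graph and the clusters and consider the worst GGM pairs. Assumption \ref{nested} is not imposed.

\subsection{Attaining the Bayes Risk}

An \emph{obstruction} is the vertex set of a chordless cycle, or a clique that lies in no cluster. Define
\begin{equation}\label{h}
h=\min\{|\cR|:\ \cU_\cR\text{ meets every obstruction}\}.
\end{equation}
With maximal cliques as clusters, $h$ is the least number of clusters whose removal leaves a decomposable graph. With single-sensor clusters, it is the vertex cover number.

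\begin{theorem}\label{holes}
The following hold for every graph and every choice of clusters.

(a) For every reliable sequence of GGM pairs on $\cG$ and each $j\in\{0,1\}$, there are lossless protocols with $P_j(K_t\le h)\to1$ and $P_{1-j}(K_t\le h+1)\to1$.

(b) For some reliable sequence of GGM pairs on $\cG$, all lossless protocols have $P_j(K_t\ge h)\to1$ for both $j$.

(c) For some reliable sequence of GGM pairs on $\cG$ with $\bS_0=\bI$, and some $\epsilon>0$, all protocols with $P_e\le(P_e^*)^{1-\epsilon}$ have $P_1(K_t\ge h)\to1$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appholes}.
\end{IEEEproof}

The criterion in \cite{source} is the average of $K_t$ over both hypotheses. Parts (a) and (b) give
\begin{equation}\label{average}
h\ \le\ \sup\ \limsup\ \inf\ \E K_t\ \le\ h+\min\{\pi_0,\pi_1\},
\end{equation}
where the supremum is over reliable sequences of GGM pairs on $\cG$ and the infimum is over lossless protocols. The integer part of the worst-case cost is therefore exactly $h$. Part (c) shows that using fewer transmissions can reduce the error exponent itself.

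The models in (b) and (c) use vector observations on a fixed network. The next result uses scalar sensors and $\bS_0=\bI$, as in \cite{source}, and is uniform in the size of the network.

\begin{theorem}\label{large}
For each integer $s\ge2$ and each $\epsilon\in(0,1)$ there is $\lambda_0(s,\epsilon)$ with the following property. Suppose that $\cG$ has $p\ge1$ obstructions, each with at most $s$ vertices, and that no cluster meets two of them. For every $\lambda\ge\lambda_0$ there is a scalar GGM pair on $\cG$ with $\bS_0=\bI$, $\bI\preceq\bT_1\preceq(1+\lambda)\bI$ and $P_e^*\le\lambda^{-p/3}$, such that every protocol satisfies
\[
P_1\big(K_t\le(1-\epsilon)p,\ \hat H=H_1\big)\ge\epsilon
\quad\Longrightarrow\quad
P_0(\hat H=H_1)\ge\lambda^{\epsilon p/5}P_e^* .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{applarge}.
\end{IEEEproof}

A lossless protocol has $P_0(\hat H=H_1)\le P_e^*/\pi_0$, so for large $\lambda$ it needs nearly $p$ transmissions under $H_1$. The case $p=1$ shows that a single chordless cycle forces a transmission under $H_1$, even for scalar sensors.

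\subsection{Attaining a Vanishing Error Probability}

Let $w$ be the least integer for which edges can be added to $\cG$ to give a decomposable graph whose maximal cliques are each covered by at most $w$ clusters. A \emph{bramble} is a family of nonempty connected vertex sets, any two of which share a vertex or are joined by an edge. Its \emph{order} is the least number of clusters whose union meets every member. Let $b$ be the largest order of a bramble.

\begin{theorem}\label{width}
(a) For every reliable sequence of GGM pairs on $\cG$ and each $j$, there are protocols with $P_e\to0$, $K_t\le w$ always, and $P_j(K_t\le w-1)\to1$.

(b) For some reliable sequence of GGM pairs on $\cG$, all protocols with $P_e\to0$ have $P_1(K_t\ge b-1)\to1$.

(c) On the $m\times m$ square lattice with edges as clusters, (b) holds for scalar sensors with $b-1$ replaced by $\lfloor m/2\rfloor/2-1$.
\end{theorem}
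\begin{IEEEproof}
See Appendix \ref{appwidth}.
\end{IEEEproof}

For single-sensor clusters, the theorem of Seymour and Thomas \cite{st} states that $b-1$ and $w-1$ both equal the treewidth of $\cG$. The worst-case number of transmissions under $H_1$ is then exactly the treewidth. For maximal cliques, $w$ is the generalized hypertree width of the clique hypergraph, and $b\le w\le3b+1$ \cite{agg}.

\section{Examples}\label{examples}

\subsection{Strongly Correlated Fields}

Let $\bS_0=\bI$ and $\bT_1=\bI+\lambda\bA$, where $\bA\succeq0$ is fixed and nonzero and $\lambda\to\infty$. Under $H_1$, the data nearly satisfy the linear relations in the range of $\bA$. Let ${\cal L}_\cR$ be the span of those vectors in this range that are supported on a single set $\cM_{\cR,k}$, and let $\rho_r=\max_{|\cR|\le r}\dim{\cal L}_\cR$.

Write ${\bf\Pi}({\cal L})$ for the orthogonal projection onto a subspace ${\cal L}$, and $\asymp$ for equality up to constant factors in the semidefinite order. Then $\bS_1\asymp{\bf\Pi}(\ker\bA)+\lambda^{-1}\bI$. The null space of ${\bf\Pi}(\ker\bA)_\cM$ consists of the relations supported on $\cM$. Inverting the principal submatrices and summing gives $\bL_\cR\asymp\bI+\lambda{\bf\Pi}({\cal L}_\cR)$, so
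\[
\Phi_r=\tfrac12\rho_r\ln\lambda+O(1).
\]
Also, $\Gamma_r$ is bounded if $\rho_r=\operatorname{rank}\bA$ and is of order $\lambda$ otherwise. Hence $r$ transmissions under $H_1$ attain the Bayes risk exactly when they allow a spanning set of relations to be checked locally.

For instance, take a ring of $N\ge4$ scalar sensors with edges as clusters, and the matrix $\bA$ of Lemma \ref{gadget}. Its kernel has dimension two, and any two adjacent entries parametrize it. Thus $\rho_0=0$ and $\rho_1=N-2=\operatorname{rank}\bA$. With no transmission under $H_1$ the error does not vanish, while with one the Bayes risk is attained.

\subsection{The Square Lattice}

Consider $N=m^2$ scalar sensors, with the $K=2m(m-1)$ edges as clusters. Unit squares placed three steps apart give $p=\lfloor(m+1)/3\rfloor^2$ in Theorem \ref{large}. Removing every second row leaves disjoint paths, so $h\le\lfloor m/2\rfloor\lceil m/2\rceil$. The worst-case cost of the Bayes risk is therefore between about $N/9$ and $N/4$ transmissions. The lattice has treewidth $m$, so $w\le m+1$. By Theorem \ref{width}, the worst-case cost of a vanishing error is between about $\sqrt N/4$ and $\sqrt N$.

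\section{Conclusion}\label{conclusion}

We have characterized the number of transmissions needed for covariance testing without assuming decomposability and without restricting the protocol. For a given model satisfying Assumption \ref{nested}, the answer under $H_1$ is determined by the matrices $\bL_\cR$. For a given graph, the cost of the Bayes risk is determined by its obstructions, and the cost of a vanishing error by its width. The converse constants come from Szemer\'edi's theorem and are too weak for numerical use. Also unresolved are the exact count under $H_0$ for a given model, the exact worst case for scalar sensors, and the gap between $b$ and $w$ for general clusters.

\appendices

\section{Cylinder Intersections under Gaussian Measures}\label{appcyl}

A \emph{cylinder intersection over} $\cM_1,\dots,\cM_m$ is a set $E=\{\bx:\bx_{\cM_i}\in B_i\text{ for all }i\}$ with Borel sets $B_i$. Its translates have the same form. If $\bv_i$ agrees with $\bu$ on $\cM_i$ for each $i$, then
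\begin{equation}\label{star}
\bx+\bv_i\in E\text{ for all }i\quad\Longrightarrow\quad\bx+\bu\in E.
\end{equation}

\begin{lemma}\label{cylinder}
Fix a protocol and its seed. Let $E_{\cR,j}$ be the set of $\bx$ for which exactly the CHs in $\cR$ transmit and $\hat H=H_j$. Then $E_{\cR,j}$ is a cylinder intersection over $\cM_{\cR,1},\dots,\cM_{\cR,K}$.
\end{lemma}
\begin{IEEEproof}
Run the protocol with the CHs outside $\cR$ muted. This run depends only on $\bx_{\cU_\cR}$. By induction on the rounds, $\bx\in E_{\cR,j}$ exactly when two conditions hold. First, the muted run has transmitter set $\cR$ and decision $H_j$. Second, along that run, no CH $k\notin\cR$ has a timer that beats the winner of a round or is finite in the final round. The condition on CH $k$ depends only on $\bx_{\cM_{\cR,k}}$.
\end{IEEEproof}

We use the multidimensional Szemer\'edi theorem of Furstenberg and Katznelson \cite{fk} in its finite form. For all $m$ and $\delta>0$ there is $L=L(m,\delta)$ such that every subset of $\{1,\dots,L\}^m$ of density at least $\delta$ contains points
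\begin{equation}\label{corner}
\ba,\ \ba+d\be_1,\ \dots,\ \ba+d\be_m
\end{equation}
with $1\le d\le L$, where the $\be_i$ are the coordinate vectors. We also use the following bounds for $\bx\sim P={\cal N}(0,\bS)$, a Borel set $B$, and $\|\bz\|^2=\bz^T\bS^{-1}\bz$:
\begin{equation}\label{shift}
P(B)-\|\bz\|/2\ \le\ \Pr(\bx+\bz\in B)\ \le\ e^{\|\bz\|^2/2}P(B)^{1/2}.
\end{equation}
They follow from Pinsker's inequality and the Cauchy--Schwarz inequality, respectively.

In the next lemma, $P$ may lie arbitrarily close to a subspace on which $Q$ puts no mass. The lemma says that a cylinder intersection cannot follow this concentration unless some marginal shows it.

\begin{lemma}\label{transfer}
Let $P={\cal N}(0,\bS)$ and $Q={\cal N}(0,\bS')$ be nondegenerate laws on $\mathbb R^n$. Suppose that $\bS\preceq\alpha\bS'$ and $\bS'_{\cM_i}\preceq\alpha\bS_{\cM_i}$ for $i=1,\dots,m$, where $\alpha\ge1$. For each $\delta\in(0,1]$ there is $\gamma=\gamma(\delta,\alpha,m,n)>0$ such that every cylinder intersection $E$ over $\cM_1,\dots,\cM_m$ with $P(E)\ge\delta$ has $Q(E)\ge\gamma$.
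\end{lemma}
\begin{IEEEproof}
Let $\bx\sim P$. We first show that there is $\varphi(\delta)>0$, depending only on $\delta$ and $m$, such that
\begin{equation}\label{onestep}
\int_0^1P(E-s\bu)\,ds\ge\varphi(\delta)\qquad\text{whenever }\bu^T(\bS')^{-1}\bu\le1/\alpha .
\end{equation}
The assumption on the marginals and (\ref{schur}) give $\bu_{\cM_i}^T(\bS_{\cM_i})^{-1}\bu_{\cM_i}\le1$. By (\ref{schur}) again, some $\bv_i$ with $\|\bv_i\|\le1$ agrees with $\bu$ on $\cM_i$. Put $L=L(m,\delta/4)$ and $\theta_0=\delta/(mL)$. For $0<\theta\le\theta_0$ and $\ba\in\{1,\dots,L\}^m$, let $\bz_\ba=\theta\sum_ia_i\bv_i$, so that $\|\bz_\ba\|\le\delta$.

By (\ref{shift}), the random set $\{\ba:\bx+\bz_\ba\in E\}$ has mean density at least $\delta/2$. Its density is therefore at least $\delta/4$ with probability at least $\delta/4$. In that event it contains a configuration (\ref{corner}), and (\ref{star}) gives $\bx+\bz_\ba+d\theta\bu\in E$. For some fixed pair $(\ba,d)$, this inclusion has probability at least $\beta=\delta/(4L^{m+1})$. The upper bound in (\ref{shift}) then yields
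\[
\sum_{d=1}^LP(E-d\theta\bu)\ge\beta^2/e .
\]
Integrate over $0<\theta\le\theta_0$. Since $L\theta_0\le1$, each term contributes at most the integral in (\ref{onestep}). This proves (\ref{onestep}) with $\varphi(\delta)=\theta_0\beta^2/(eL)$.

By (\ref{onestep}), the set of $s\in[0,1]$ with $P(E-s\bu)\ge\varphi(\delta)/2$ has measure at least $\varphi(\delta)/2$. Each translate is again a cylinder intersection. We can thus apply this statement successively to the columns $\bu_1,\dots,\bu_n$ of $\alpha^{-1/2}(\bS')^{1/2}$. Set $\delta_0=\delta$ and $\delta_l=\varphi(\delta_{l-1})/2$. For ${\bf s}$ uniform on $[0,1]^n$ and independent of $\bx$, we obtain
\[
\Pr\Big(\bx+\sum_ls_l\bu_l\in E\Big)\ge\eta,\qquad\text{where }\eta=\delta_n\prod_{l=1}^n\delta_l .
\]
The vector $\by=(\bS')^{-1/2}\bx+\alpha^{-1/2}{\bf s}$ therefore lies in $(\bS')^{-1/2}E$ with probability at least $\eta$. Its density is at most $\alpha^{n/2}$, and $\E|\by|^2\le2\alpha n$. By Markov's inequality, the part of $(\bS')^{-1/2}E$ in the ball $|\by|^2\le4\alpha n/\eta$ has volume at least $\alpha^{-n/2}\eta/2$. Hence $Q(E)\ge(2\pi\alpha)^{-n/2}e^{-2\alpha n/\eta}\,\eta/2$.
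\end{IEEEproof}

\section{Proof of Theorem \ref{tradeoff}}\label{apptrade}

(a) With probability at least $\delta/2$ over the seed, the conditional $P_1$-probability of $\{K_t\le r,\hat H=H_1\}$ is at least $\delta/2$. For each such seed, some $\cR$ with $|\cR|\le r$ has $P_1(E_{\cR,1})\ge\delta2^{-K-1}$.

Let $Q={\cal N}(0,\bS')$ with $(\bS')^{-1}=\bT_0+\bL_\cR$. Since $\bT_0+\bL_\cR\preceq(c+K)\bT_1$, we have $\bS_1\preceq(c+K)\bS'$. For $\cM=\cM_{\cR,k}$ we have $(\bS')^{-1}\succeq[(\bS_{1,\cM})^{-1}]^\cV$, so (\ref{schur}) gives $\bS'_\cM\preceq\bS_{1,\cM}$. Lemmas \ref{cylinder} and \ref{transfer} now give $Q(E_{\cR,1})\ge\gamma'$, where $\gamma'>0$ depends only on $\delta,c,n,K$. Finally,
\[
\frac{dQ}{dP_0}(\bx)=\det(\bI+\bS_0\bL_\cR)^{1/2}e^{-\bx^T\bL_\cR\bx/2}\le e^{\Phi_r},
\]
so $P_0(E_{\cR,1})\ge\gamma'e^{-\Phi_r}$. Averaging over the seed proves (a) with $\gamma=\gamma'\delta/2$.

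(b) Let $\cR$ attain (\ref{Phi}), let $t=4(1+\Phi_r)$, and define
\[
q_k=\bx_{\cM_{\cR,k}}^T(\bS_{1,\cM_{\cR,k}})^{-1}\bx_{\cM_{\cR,k}}.
\]
The CHs in $\cR$ transmit first. If $q_k>t$ for some $k\in\cR$, the FC stops and decides $H_0$. Otherwise each remaining CH sets its timer to $1/q_k$ if $q_k>t$ and stays silent if not. One further transmission stops the protocol with decision $H_0$, and silence gives $H_1$. Thus $\hat H=H_1$ exactly when all $q_k\le t$, and the claims about $K_t$ hold.

Under $H_1$, each $q_k$ is chi-squared with at most $n$ degrees of freedom, so
\begin{equation}\label{chi}
P_1(\max_kq_k>t)\le K2^{n/2}e^{-t/4}.
\end{equation}
Since $\sum_kq_k=\bx^T\bL_\cR\bx$ and $Kt\ge1$,
\[
P_0(\max_kq_k\le t)\le e^{1/2}\,\E_0e^{-\bx^T\bL_\cR\bx/(2Kt)}
=e^{1/2}\det\Big(\bI+\frac{\bS_0\bL_\cR}{Kt}\Big)^{-1/2}
\le e^{1/2}(Kt)^{n/2}e^{-\Phi_r}.
\]
These two bounds prove (b).

\section{Proof of Theorem \ref{iff}}\label{appiff}

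By (\ref{central}), $J\to\infty$ and $J/\ln(1/P_e^*)\to1$. In particular $\bT_1-\bT_0$ eventually has a positive eigenvalue, so $\Gamma_r>0$.

\emph{Sufficiency.} Let $\cR$ attain (\ref{Gamma}) and put $t=J/(K\Gamma_r)\to\infty$. Run the protocol of Appendix \ref{apptrade} with one change: if some $q_k>t$, all CHs transmit and the Bayes rule is applied. If all $q_k\le t$, then (\ref{llr}) gives $T\ge J-\Gamma_rKt/2=J/2$, which eventually exceeds $\tau$. The protocol is then lossless, and $P_1(K_t\le r)\to1$ by (\ref{chi}). For the finitely many earlier indices, let all CHs transmit.

\emph{Necessity.} Suppose that such protocols exist and that $\Gamma_r\ge\kappa J$ along a subsequence, for some $\kappa>0$. Fix their seeds so that they agree with the Bayes rule almost everywhere and $F=\bigcup_{|\cR|\le r}E_{\cR,1}$ has $P_1(F)\to1$.

For each $\cR$ with $|\cR|\le r$, choose $\bu_\cR$ with
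\[
\bu_\cR^T\bL_\cR\bu_\cR=1,\qquad\bu_\cR^T(\bT_1-\bT_0)\bu_\cR\ge\kappa J.
\]
By (\ref{schur}), some $\bv_{\cR,k}$ with $\bv_{\cR,k}^T\bT_1\bv_{\cR,k}\le1$ agrees with $\bu_\cR$ on $\cM_{\cR,k}$. List all the vectors $\pm\bv_{\cR,k}$ as $\bv_1,\dots,\bv_m$. Put $\theta=2/\sqrt\kappa$, $L=L(m,2^{-K})$ and $\bz_\ba=\theta\sum_ia_i\bv_i$ for $\ba\in\{1,\dots,L\}^m$. The numbers $m,\theta,L$ are constant along the sequence, so $\bz_\ba^T\bT_1\bz_\ba=O(1)$. The upper bound in (\ref{shift}), applied to the complement of $F$, gives $P_1(\bx+\bz_\ba\notin F)\to0$ for each $\ba$.

Eventually, therefore, there is a point $\bx$ with three properties. All points $\bx+\bz_\ba$ lie in $F$. We have $\bx^T\bT_1\bx\le2n$, an event of probability at least $1/2$. And the protocol agrees with the Bayes rule at the finitely many points $\bx+\bz_\ba\pm d\theta\bu_\cR$, $1\le d\le L$, which holds almost surely.

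For some $\cR$, the set $\{\ba:\bx+\bz_\ba\in E_{\cR,1}\}$ has density at least $2^{-K}$, so it contains a configuration (\ref{corner}). Let $\by=\bx+\bz_\ba$. Applying (\ref{star}) with each sign gives $\by\pm d\theta\bu_\cR\in E_{\cR,1}$. Hence
\[
2\tau\le T(\by+d\theta\bu_\cR)+T(\by-d\theta\bu_\cR)
=2T(\by)-d^2\theta^2\bu_\cR^T(\bT_1-\bT_0)\bu_\cR\le2T(\by)-4J .
\]
By Assumption \ref{nested}, $T(\by)\le J+\frac c2\by^T\bT_1\by=J+O(1)$. Thus $2\tau\le-2J+O(1)$, which contradicts $J\to\infty$.

\section{Proof of Theorem \ref{holes}}\label{appholes}

\subsection{Part (a)}

Let $\cR$ attain (\ref{h}) and put $\cU=\cU_\cR$. The graph $\cG-\cU$ is decomposable, and each of its cliques lies in a cluster. Number its vertices $i_1,\dots,i_m$ so that the earlier neighbors of $i_l$ form a clique ${\cal S}_l$. Given $\bx_\cU$, both laws are Markov on $\cG-\cU$, so they factorize along this numbering \cite{lauritzen}. Hence $T=\sum_{l=0}^m\ell_l$, where
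\[
\ell_0=\ln\frac{p_1(\bx_\cU)}{p_0(\bx_\cU)},\qquad
\ell_l=\ln\frac{p_1(\bx_{i_l}\mid\bx_{{\cal S}_l},\bx_\cU)}{p_0(\bx_{i_l}\mid\bx_{{\cal S}_l},\bx_\cU)},
\]
and $\ell_0=0$ if $\cU$ is empty. For $l\ge1$, assign $\ell_l$ to a CH whose cluster contains $\{i_l\}\cup{\cal S}_l$. That CH can compute it once the CHs in $\cR$ have transmitted.

Put $\sigma_1=1$ and $\sigma_0=-1$. Since $\E_je^{-\sigma_j\ell_l}=1$, we have $P_j(\sigma_j\ell_l<-t)\le e^{-t}$. The numbers $\E_j\sigma_jT$ are the two Kullback--Leibler divergences. Their minimum $\Delta$ tends to infinity, by data processing applied to the Bayes decision. For each $j$, choose $l_j$ with $\E_j\sigma_j\ell_{l_j}\ge\Delta/(N+1)$. Set $t=\sqrt\Delta$ and $t'=Nt+|\tau|+1$.

The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $f$ of degree at most two in a nondegenerate Gaussian vector satisfies $\Pr(|f|\le\epsilon\,\E|f|)\le C\sqrt\epsilon$, with an absolute constant $C$. As $t'=o(\Delta)$, it gives $P_j(|\ell_{l_j}|<t')\to0$. Therefore
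\[
F_j=\{\sigma_j\ell_{l_j}\ge t'\}\cap\{\sigma_j\ell_l\ge-t\text{ for all }l\}
\]
has $P_j(F_j)\to1$. On $F_j$ we have $\sigma_jT>|\tau|$, so the Bayes decision is $H_j$.

The event $F_j$ can be checked as follows. If an inequality for $\ell_0$, or for a term whose CH has already transmitted, is violated, the check fails at no cost. Otherwise each CH with a violated inequality sets a finite timer. The check then either succeeds in silence or fails after one transmission.

The protocol lets the CHs in $\cR$ transmit, checks $F_j$, and on failure checks $F_{1-j}$. A successful check gives the corresponding decision. If both fail, all remaining CHs transmit and the Bayes rule is applied. This protocol is lossless, with $K_t=h$ on $F_j$ and $K_t\le h+1$ on $F_{1-j}$.

\subsection{Parts (b) and (c)}

\begin{lemma}\label{gadget}
For each obstruction $\cZ$ there is a $|\cZ|\times|\cZ|$ matrix $\bA_\cZ\succeq0$ of spectral norm one, sparse for the graph induced on $\cZ$, such that
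\[
\big((\bI+\lambda\bA_\cZ)^{-1}\big)_{\cZ\cap\cC_k}\succeq\kappa\bI\qquad\text{for all }\lambda>0\text{ and all }k.
\]
Here $\kappa\in(0,1]$ depends only on an upper bound for $|\cZ|$.
\end{lemma}
\begin{IEEEproof}
Let $m=|\cZ|$. The matrix $(\bI+\lambda\bA_\cZ)^{-1}$ dominates the projection onto $\ker\bA_\cZ$, so it suffices to bound the submatrices of this projection.

If $\cZ$ is a clique in no cluster, take $\bA_\cZ={\bf11}^T/m$. Every proper principal submatrix of $\bI-{\bf11}^T/m$ has eigenvalues at least $1/m$.

If $\cZ$ is a chordless cycle, label it $1,\dots,m$. Let ${\bf B}$ be its adjacency matrix with the sign of the edge $(m,1)$ reversed. The vectors $(e^{\mathrm{i}\pi(2\nu+1)l/m})_{l=1}^m$, $\nu=0,\dots,m-1$, are eigenvectors of ${\bf B}$ with eigenvalues $2\cos((2\nu+1)\pi/m)$. Thus $2\cos(\pi/m)\bI-{\bf B}$ is positive semidefinite of rank $m-2$. Let $\bA_\cZ$ be this matrix scaled to norm one. The projection onto its kernel has entries $(2/m)\cos(\pi(l-l')/m)$. A cluster is a clique, so it meets $\cZ$ in at most one vertex or in two adjacent vertices. The corresponding submatrices have eigenvalues at least $(2/m)(1-\cos(\pi/m))$.
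\end{IEEEproof}

Both parts are trivial if $h=0$, so let $h\ge1$. Give each sensor one coordinate for every obstruction containing it, and one idle coordinate. Let $\bA$ be the direct sum of all the $\bA_\cZ$, with zeros on the idle coordinates. Then $\bA$ is $\cG$-sparse. Let $\rho=\operatorname{rank}\bA$ and let $\lambda\to\infty$.

For (c), take $\bT_0=\bI$ and $\bT_1=\bI+\lambda\bA$. By (\ref{central}), $P_e^*=\lambda^{-\rho/2+o(1)}$. If $|\cR|<h$, then $\cU_\cR$ misses some obstruction $\cZ$, so $\cM_{\cR,k}\cap\cZ=\cC_k\cap\cZ$. The matrix $\bL_\cR$ is block diagonal. By Lemma \ref{gadget} its $\cZ$-block is at most $(K/\kappa)\bI$, and its other blocks are bounded by those of $K\bT_1$. Hence
\[
\Phi_{h-1}\le\tfrac12(\rho-1)\ln\lambda+O(1).
\]
With $\epsilon=1/(2\rho)$, the bound $P_e\le(P_e^*)^{1-\epsilon}$ implies $P_e=o(e^{-\Phi_{h-1}})$. Theorem \ref{tradeoff}(a) then gives $P_1(K_t<h,\hat H=H_1)\to0$. Since also $P_1(\hat H=H_0)\to0$, (c) follows.

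For (b), use two copies $\bx=(\bx',\bx'')$ of these coordinates. Under $H_1$ they are independent, with concentration matrices $\bI+\lambda^2\bA$ and $\bI+\lambda\bA$. Under $H_0$ the two matrices are exchanged. Then
\[
T=\tfrac12(\lambda^2-\lambda)\big((\bx'')^T\bA\bx''-(\bx')^T\bA\bx'\big).
\]
Under $H_1$, $\lambda(\bx'')^T\bA\bx''$ converges in law to $\chi^2_\rho$, and $\lambda(\bx')^T\bA\bx'\to0$ in probability. Thus $T\to\infty$ in probability, and by symmetry the sequence is reliable.

Fix $\cR$ with $|\cR|<h$ and an obstruction $\cZ$ missed by $\cU_\cR$. Obtain $Q$ from $P_1$ by changing the law of the $\cZ$-block of $\bx'$ to ${\cal N}(0,\bI)$. By Lemma \ref{gadget}, the pair $(P_1,Q)$ satisfies the hypotheses of Lemma \ref{transfer} for the sets $\cM_{\cR,k}$, with $\alpha=1/\kappa$. Under $Q$, the form $(\bx')^T\bA\bx'$ dominates an almost surely positive variable whose law does not depend on $\lambda$, while $(\bx'')^T\bA\bx''\to0$ in probability. So $Q(T\ge\tau)\to0$.

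A lossless protocol has $Q(E_{\cR,1})\le Q(T\ge\tau)$ for almost every seed. Lemma \ref{transfer} therefore gives $P_1(E_{\cR,1})\to0$, uniformly over these seeds. Summing over $\cR$ and adding the miss probability gives $P_1(K_t<h)\to0$. Exchanging $\bx'$ and $\bx''$ gives the same conclusion under $H_0$.

\section{Proof of Theorem \ref{large}}\label{applarge}

The obstructions $\cZ_1,\dots,\cZ_p$ are disjoint, because the clusters cover $\cV$. Let $\bA$ be the direct sum of the $\bA_{\cZ_i}$, with zeros elsewhere, and let $\bT_1=\bI+\lambda\bA$ with $\lambda\ge3$. The blocks are independent under both hypotheses. The likelihood ratio of block $i$ is at most $e^{J_i}$, where
\[
\tfrac12\ln\lambda\le J_i=\tfrac12\ln\det(\bI+\lambda\bA_{\cZ_i})\le s\ln\lambda,\qquad\sum_iJ_i=J.
\]
The Chernoff bound with $\theta=1/\ln\lambda$ gives
\begin{equation}\label{chernoff}
P_e^*\le\E_0e^{\theta T}=e^{\theta J}\det(\bI+\theta\lambda\bA)^{-1/2}\le\big(e\sqrt{\ln\lambda}\big)^{sp}e^{-J}.
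\end{equation}
This is at most $\lambda^{-p/3}$ once $\lambda$ is large in terms of $s$.

Suppose that a protocol satisfies the premise of the theorem, and put $\xi=\epsilon/8$. With probability at least $\epsilon/2\ge\xi^p$ over the seed, the conditional probability of the event in the premise is at least $\epsilon/2$. Fix such a seed. Call $i$ \emph{untouched} if no transmitting cluster meets $\cZ_i$. If $K_t\le(1-\epsilon)p$, at least $\epsilon p$ indices are untouched. Hence there is a set ${\cal S}$ with $|{\cal S}|\ge\epsilon p$ such that the event $E$ that $\hat H=H_1$ and the untouched set is ${\cal S}$ has
\[
P_1(E)\ge\epsilon2^{-p-1}\ge2\xi^p .
\]

Let $\by$ be the data outside the blocks in ${\cal S}$. Repeat the proof of Lemma \ref{cylinder}, muting every CH that meets one of these blocks. The muted run depends only on $\by$, and the condition on each muted CH involves only $\by$ and one block. The section of $E$ at $\by$ is therefore a product $\prod_{i\in{\cal S}}E_i(\by)$. Each factor is a cylinder intersection over the at most $2^s$ distinct sets $\cZ_i\cap\cC_k$.

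The set ${\cal Y}$ of $\by$ with $\prod_{i\in{\cal S}}P_1(E_i(\by))\ge\xi^p$ has $P_1({\cal Y})\ge\xi^p$. For $\by\in{\cal Y}$, at most $\epsilon p/2$ of the factors are below $\delta=\xi^{2/\epsilon}$, so at least $\epsilon p/2$ are not. For each of the latter, Lemmas \ref{transfer} and \ref{gadget} with $Q={\cal N}(0,\bI)$ give
\[
P_0(E_i(\by))\ge\gamma\ge\gamma\sqrt\lambda\;e^{-J_i}P_1(E_i(\by)),
\]
where $\gamma>0$ depends only on $s$ and $\epsilon$. For all other blocks, including those in $\by$, we use the bound $e^{J_i}$ on the likelihood ratio. Integrating over ${\cal Y}$ and over the seed gives, once $\gamma\sqrt\lambda\ge1$,
\[
P_0(\hat H=H_1)\ge\xi^{3p}\big(\gamma\sqrt\lambda\big)^{\epsilon p/2}e^{-J}.
\]
By (\ref{chernoff}), the ratio of the right side to $P_e^*$ is at least
\[
\Big[\xi^3\gamma^{\epsilon/2}\lambda^{\epsilon/4}\big(e\sqrt{\ln\lambda}\big)^{-s}\Big]^p .
\]
The bracket exceeds $\lambda^{\epsilon/5}$ for $\lambda\ge\lambda_0(s,\epsilon)$.

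\section{Proof of Theorem \ref{width}}\label{appwidth}

\subsection{Part (a)}

Take a decomposable supergraph that attains $w$. Both $\bT_j$ are sparse for it. Let $\alpha\ge1$ be the least number such that $\alpha^{-1}\bS_{0,\cM}\preceq\bS_{1,\cM}\preceq\alpha\bS_{0,\cM}$ for all its maximal cliques $\cM$. By (\ref{schur}) and (\ref{chordal}),
\[
(\alpha N)^{-1}\bT_0\preceq\bT_1\preceq\alpha N\,\bT_0 .
\]
Since $P_e^*$ is a positive continuous function of the eigenvalues of $\bS_0\bT_1$, reliability forces $\alpha\to\infty$. For some $\cM$, a linear function of $\bx_\cM$ has variances in the ratio $\alpha$ under the two hypotheses. Comparing its magnitude with the geometric mean of the two standard deviations gives a test with vanishing error.

Cover $\cM$ by at most $w$ clusters and let all but one transmit. The last CH performs the test and transmits only if the outcome is $H_{1-j}$. This proves (a).

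\subsection{Parts (b) and (c)}

\begin{lemma}\label{hidden}
Let $\bA_1,\bA_2,\bD$ be $\cG$-sparse. Suppose that $\bA_1\succeq0$ and that the form $\bx^T\bA_2\bx$ is nonnegative on $\ker\bA_1$. Let ${\cal W}$ be the subspace of $\ker\bA_1$ on which this form vanishes. Suppose that $\by^T\bD\by=f(\by)^2$ on ${\cal W}$ for a linear function $f$. Suppose also that for every union $\cM$ of at most $r+1$ clusters, some $\bz\in{\cal W}$ has $\bz_\cM=0$ and $f(\bz)=1$. Then for some reliable sequence of GGM pairs on $\cG$, all protocols with $P_e\to0$ have $P_1(K_t\le r)\to0$.
\end{lemma}
\begin{IEEEproof}
Write $\bx=\by+\be$ with $\by\in{\cal W}$ and $\be\perp{\cal W}$. Given $\lambda\ge1$, the form $|\bx|^2+\mu_2\bx^T\bA_2\bx-\lambda^3|\be|^2$ is positive definite on $\ker\bA_1$ for large $\mu_2$. Adding $\mu_1\bx^T\bA_1\bx$ with $\mu_1$ large makes it positive definite everywhere, as a Schur complement shows. Thus $\bT_0=2\bI+\mu_1\bA_1+\mu_2\bA_2$ satisfies
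\[
\bx^T\bT_0\bx\ge|\bx|^2+\lambda^3|\be|^2,\qquad\by^T\bT_0\by=2|\by|^2 .
\]
Put $\bT_1=2\bT_0+\lambda\bD$. Both matrices are $\cG$-sparse. Below, $C$ denotes constants that do not depend on $\lambda$. We have
\[
\lambda\,\big|\bx^T\bD\bx-f(\by)^2\big|\le C\lambda|\bx||\be|\le C\lambda^{-1/2}\bx^T\bT_0\bx ,
\]
so for large $\lambda$,
\begin{equation}\label{sandwich}
\bx^T\bT_0\bx+\lambda f(\by)^2\le\bx^T\bT_1\bx\le3\,\bx^T\bT_0\bx+\lambda f(\by)^2 .
\end{equation}
Hence Assumption \ref{nested} holds with $c=1$. Taking $\bx=\bz$ shows that $\Phi_K\to\infty$ as $\lambda\to\infty$, so the sequence is reliable by (\ref{central}).

For $\cM$ and $\bz$ as in the statement, $\bv=\bx-f(\by)\bz$ agrees with $\bx$ on $\cM$, and $f$ vanishes on its ${\cal W}$-component. By (\ref{sandwich}),
\[
\bv^T\bT_1\bv\le3\,\bv^T\bT_0\bv\le6\,\bx^T\bT_0\bx+12f(\by)^2|\bz|^2\le C\,\bx^T\bT_0\bx .
\]
By (\ref{schur}), $\bL_\cR\preceq CK\bT_0$ whenever $|\cR|\le r$. So $\Phi_r$ is bounded, and Theorem \ref{tradeoff}(a) completes the proof.
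\end{IEEEproof}

For (b), we may assume $b\ge2$. Take a bramble of order $b$. Give sensor $i$ a coordinate $x_{i,{\cal B}}$ for each member ${\cal B}$ containing it, and one idle coordinate. Let $\bA_2=0$, and let $\bx^T\bA_1\bx$ be the sum of $(x_{i,{\cal B}}-x_{i',{\cal B}})^2$ over all members ${\cal B}$ and all edges $(i,i')$ inside ${\cal B}$. On ${\cal W}$, the coordinates of each ${\cal B}$ share a value $y_{\cal B}$, because ${\cal B}$ is connected.

Take $f=\sum_{\cal B}y_{\cal B}$. Each product $y_{\cal B}y_{{\cal B}'}$ in $f^2$ equals $x_{i,{\cal B}}x_{i',{\cal B}'}$ for some equal or adjacent $i,i'$. This defines a $\cG$-sparse $\bD$. A union of at most $b-1$ clusters misses some ${\cal B}$, and the indicator vector of the coordinates of ${\cal B}$ serves as $\bz$. Lemma \ref{hidden} with $r=b-2$ proves (b).

For (c), let the lattice be $\{0,\dots,m-1\}^2$ and put $q=\lfloor m/2\rfloor$. We may assume $q\ge3$. For $i,j\ge0$ with $i+j<q$, let domino $(i,j)$ consist of the sites $(2i+j,j)$ and $(2i+j+1,j)$. These dominoes are disjoint and lie in the lattice. Let $\bx^T\bA_1\bx$ be the sum of the squared differences within the dominoes, so that on $\ker\bA_1$ each has a single value $y_{i,j}$. The dominoes $(i,j)$, $(i+1,j)$ and $(i,j+1)$ are pairwise joined by lattice edges. Some $\cG$-sparse $\bA_2$ therefore restricts on $\ker\bA_1$ to
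\[
\sum_{i+j\le q-2}(y_{i,j+1}-y_{i,j}-y_{i+1,j})^2 .
\]
On ${\cal W}$, the values $s_i=y_{i,0}$, $0\le i<q$, are free, and $y_{i,j}=\sum_l\binom jls_{i+l}$.

The square $y_{i,j}^2$ contains $s_is_{i+j}$ with a nonzero coefficient, and its other monomials have a smaller gap between their indices. By induction on $j$, these squares span all quadratic forms in $s_0,\dots,s_{q-1}$. For every linear function $f$ of the $s_i$, the form $f^2$ is thus the restriction of a diagonal matrix $\bD$.

Choose $f$ outside the finitely many proper subspaces spanned by fewer than $q$ of the functions $y_{i,j}$. Then for any set $\cM$ of fewer than $q$ sites, some $\bz\in{\cal W}$ that vanishes outside the dominoes has $\bz_\cM=0$ and $f(\bz)=1$. A union of $r+1$ edges has at most $2(r+1)$ sites. Lemma \ref{hidden} therefore applies with the largest integer $r<q/2-1$, which proves (c).

\begin{thebibliography}{99}
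\bibitem{rago} C. Rago, P. Willett, and Y. Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 32, 1996.
\bibitem{blum} R. S. Blum and B. M. Sadler, ``Energy efficient signal detection in sensor networks using ordered transmissions,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{braca} P. Braca, S. Marano, and V. Matta, ``Asymptotic properties of one-bit distributed detection with ordered transmissions,'' arXiv:1103.5142, 2011.
\bibitem{zhang} J. Zhang, Z. Chen, R. S. Blum, X. Lu, and W. Xu, ``Ordering for reduced transmission energy detection in sensor networks testing a shift in the mean of a Gaussian graphical model,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{source} Y. Chen, R. S. Blum, B. M. Sadler, and J. Zhang, ``Testing the structure of a Gaussian graphical model with reduced transmissions in a distributed setting,'' arXiv:1905.01376, 2019.
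\bibitem{qcd} Y. Chen, R. S. Blum, and B. M. Sadler, ``Ordering for communication-efficient quickest change detection in a decomposable graphical model,'' arXiv:2008.03871, 2020.
\bibitem{anand} A. Anandkumar, J. E. Yukich, L. Tong, and A. Swami, ``Energy scaling laws for distributed inference in random fusion networks,'' arXiv:0809.0686, 2008.
\bibitem{sharfman} I. Sharfman, A. Schuster, and D. Keren, ``A geometric approach to monitoring threshold functions over distributed data streams,'' \emph{ACM Trans. Database Syst.}, vol. 32, 2007.
\bibitem{pearl} J. Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{liu} Y. Liu, V. Chandrasekaran, A. Anandkumar, and A. S. Willsky, ``Feedback message passing for inference in Gaussian graphical models,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{cfl} A. K. Chandra, M. L. Furst, and R. J. Lipton, ``Multi-party protocols,'' in \emph{Proc. ACM STOC}, 1983.
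\bibitem{bns} L. Babai, N. Nisan, and M. Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol. 45, 1992.
\bibitem{agler} J. Agler, J. W. Helton, S. McCullough, and L. Rodman, ``Positive semidefinite matrices with a given sparsity pattern,'' \emph{Linear Algebra Appl.}, vol. 107, 1988.
\bibitem{dp} C. Daskalakis and Q. Pan, ``Square Hellinger subadditivity for Bayesian networks and its applications to identity testing,'' arXiv:1612.03164, 2016.
\bibitem{abd} A. Atserias, A. Bulatov, and V. Dalmau, ``On the power of $k$-consistency,'' in \emph{Proc. ICALP}, 2007.
\bibitem{cdv} Y. Colin de Verdi\`ere, ``Multiplicities of eigenvalues and tree-width of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 74, 1998.
\bibitem{lauritzen} S. L. Lauritzen, \emph{Graphical Models}. Clarendon Press, 1996.
\bibitem{st} P. D. Seymour and R. Thomas, ``Graph searching and a min-max theorem for tree-width,'' \emph{J. Combin. Theory Ser. B}, vol. 58, 1993.
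\bibitem{agg} I. Adler, G. Gottlob, and M. Grohe, ``Hypertree width and related hypergraph invariants,'' \emph{European J. Combin.}, vol. 28, 2007.
\bibitem{fk} H. Furstenberg and Y. Katznelson, ``An ergodic Szemer\'edi theorem for commuting transformations,'' \emph{J. Analyse Math.}, vol. 34, 1978.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\end{thebibliography}

\end{document}
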